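# Marginal expected shortfall when the covariate is left out

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(Y^{(1)},Y^{(2)})$ be positive risks which, given a compactly supported covariate $X$, are asymptotically dependent and of Pareto-type, with continuous tail indices $\gamma_1(X)<1/2$ and $\gamma_2(X)$. We ask what happens to the marginal expected shortfall, and to its empirical estimator, when $X$ is ignored. We find the growth exponent of the unconditional risk measure and characterise when the two standard extrapolation formulas reproduce it. Let the estimator use $k=n^{\alpha+o(1)}$ out of $n$ observations. If $\gamma_2/(1-\gamma_1)$ has a unique maximiser, there is an explicit $\alpha_1\ge 0$ such that the estimator is consistent for $\alpha>\alpha_1$ and too small by a power of $n$ for $\alpha<\alpha_1$. Under further uniqueness, non-degeneracy and regularity conditions, we obtain its limit law for every $\alpha\in(0,1)$. The limit is normal from a second critical value $\alpha_2$ upwards. Below $\alpha_2$ it is stable, and its index runs through all of $(0,2)$ as $\alpha$ varies, however small $\gamma_1$ may be. Finally, for Hölder tail indices and a design density bounded below on a box, an estimator that uses $X$ is consistent at all polynomial levels.

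## 1 Introduction

For a pair of risk factors $(Y^{(1)},Y^{(2)})$, the marginal expected shortfall (MES) of Acharya et al. (2017) is
$$\Theta_p:=\mathbb E\big[Y^{(1)}\,\big|\,Y^{(2)}>U_2(1/p)\big],$$
where $p$ is small and $U_j(t)$ is the level that $Y^{(j)}$ exceeds with probability $1/t$. Extreme value estimation of $\Theta_p$ starts from the empirical MES at an intermediate level $k/n$, which is then multiplied by a power of $k/(np)$. Under asymptotic dependence, Cai et al. (2015) take this power to be the tail index $\gamma$ of $Y^{(1)}$. Under asymptotic independence, Cai and Musta (2020) take $\gamma+1-1/\eta$, where $\eta$ is the coefficient of tail dependence of Ledford and Tawn (1996); see also Das and Fasen-Hartmann (2018). In both settings, normal limits are known under suitable moment and second order conditions.

Goegebeur et al. (2021) introduced a model in which the tails depend on a random covariate $X\in\mathbb R^d$. They studied the conditional MES $\theta_p(x)$, that is, the MES of the law given $X=x$, and proved asymptotic normality of a kernel estimator when the conditional tail index $\gamma_1(x)$ is below $1/2$. Our question is what happens to an analyst who faces data from this model and does not use the covariate.

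Write $F_j(\cdot|x)$ for the conditional distribution function of $Y^{(j)}$, $\overline F_j:=1-F_j$, and $\gamma_j(x)$ for the conditional tail index. With $P_X$ the law of $X$, $u=U_2(1/p)$ and $p(x):=\overline F_2(u|x)$, we have
$$p=\int p(x)\,P_X(dx),\qquad p\,\Theta_p=\int p(x)\,\theta_{p(x)}(x)\,P_X(dx).$$
The two integrands are of order $u^{-1/\gamma_2(x)}$ and $u^{-(1-\gamma_1(x))/\gamma_2(x)}$. So most exceedances occur where $\gamma_2$ is largest, while most of the expected loss occurs where $\gamma_2/(1-\gamma_1)$ is largest. When these places differ, a sample can contain polynomially many exceedances and none of those that determine $\Theta_p$. We show that this leads to a sharp threshold for consistency, and to stable limits whose index is set by the choice of $k$. By contrast, for the sum of the $k$ largest values of a single regularly varying variable, the type of the limit depends on the tail index only (Csörgő and Mason 1986).

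A pattern with two critical points and a varying stable index is known for the random energy model (Bovier et al. 2002) and for sums of random exponentials (Ben Arous et al. 2005). These are the closest earlier results, and they suggested the form of ours. They concern sums $\sum_i e^{t\xi_i}$ with a fixed law for $\xi_i$, and do not cover the empirical MES. A related threshold governs the sample size in importance sampling (Chatterjee and Diaconis 2018). The idea of studying a joint tail with the two margins growing at different powers is that of Wadsworth and Tawn (2013). For univariate extremes of heterogeneous data we refer to Einmahl and He (2023). To our knowledge, neither the consistency threshold nor the varying stable index has been established for the MES.

Section 2 contains the assumptions and the results, including an estimator of $\Theta_p$ that uses the covariate. Two models are worked out in Section 3, and Section 4 lists some remaining questions. The proofs are in Section 5.

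## 2 Estimators and asymptotic properties

Throughout, $Y^{(1)}$ and $Y^{(2)}$ are positive and $P_X$ has compact support $S_X$. Our basic assumptions are first order versions of those in Goegebeur et al. (2021), taken uniformly over $S_X$.

**Assumption $(\mathcal D)$** *There are positive continuous functions $A_j,\gamma_j$ on $S_X$, with $\gamma_1<1/2$, such that $F_j(\cdot|x)$, $j=1,2$, has a density satisfying*
$$f_j(y|x)\sim\frac{A_j(x)}{\gamma_j(x)}\,y^{-1/\gamma_j(x)-1},\qquad y\to\infty,\ \text{uniformly in }x\in S_X.$$

Let $R_t(y_1,y_2|x):=t\,\mathbb P\big(\overline F_1(Y^{(1)}|x)\le y_1/t,\ \overline F_2(Y^{(2)}|x)\le y_2/t\,\big|\,X=x\big)$.

**Assumption $(\mathcal R)$** *As $t\to\infty$, $R_t(y_1,y_2|x)\to R(y_1,y_2|x)$ uniformly for $x\in S_X$ and $(y_1,y_2)$ in bounded sets. The limit is continuous in $x$, and $R(1,1|x)>0$ for all $x$.*

Put $\overline\gamma_j:=\max_{S_X}\gamma_j$ and, for $0\le m<1/\overline\gamma_1$,
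$$\lambda_m(x):=\frac{1-m\gamma_1(x)}{\gamma_2(x)},\qquad \Lambda(m):=\min_{x\in S_X}\lambda_m(x).$$
We begin with the risk measure itself.

**Theorem 2.1.** *Assume $(\mathcal D)$ and $(\mathcal R)$. As $t\to\infty$,*
$$U_1(t)=t^{\overline\gamma_1+o(1)},\qquad \mathbb P\big(Y^{(1)}>U_1(t),Y^{(2)}>U_2(t)\big)=t^{-1/\eta+o(1)},\qquad \Theta_{1/t}=t^{\kappa+o(1)},$$
*where $1/\eta:=\min_x\max_j \overline\gamma_j/\gamma_j(x)$ and $\kappa:=1-\overline\gamma_2\Lambda(1)$. Moreover*
$$\overline\gamma_1+1-1/\eta\ \le\ \kappa\ \le\ \overline\gamma_1. \tag{2.1}$$
*Equality holds on the right if and only if $\gamma_1$ and $\gamma_2$ have a common maximiser. It holds on the left if and only if some minimiser $x$ of $\lambda_1$ satisfies $\gamma_1(x)/\overline\gamma_1=\gamma_2(x)/\overline\gamma_2$.*

The outer terms in (2.1) are the exponents of Cai and Musta (2020) and Cai et al. (2015). Apart from the coincidences just described, the unconditional law therefore falls under neither theory. If $k/(np)$ is a positive power of $n$, both extrapolations then miss $\Theta_p$ by a power of $n$, even when started from the exact value of $\Theta_{k/n}$.

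Now let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $i=1,\dots,n$, be independent copies of $(Y^{(1)},Y^{(2)},X)$, and let $Y^{(2)}_{n-k,n}$ be the $(k+1)$-th largest of the $Y_i^{(2)}$. The empirical MES is
$$\widehat\Theta_n:=\frac1k\sum_{i=1}^nY_i^{(1)}\mathbb 1_{\{Y_i^{(2)}>Y^{(2)}_{n-k,n}\}}.$$
We consider sequences
$$k=n^{\alpha+o(1)},\qquad \alpha\in(0,1). \tag{2.2}$$
Whenever $\lambda_m$ has a unique minimiser, we denote it by $z_m$ and set
$$\alpha_m:=1-\gamma_2(z_m)/\overline\gamma_2 .$$

**Theorem 2.2.** *Assume $(\mathcal D)$, $(\mathcal R)$, (2.2), and that $\lambda_1$ has a unique minimiser.*

*(i) If $\alpha>\alpha_1$, then $\widehat\Theta_n/\Theta_{k/n}\to1$ in probability.*

*(ii) If $\alpha<\alpha_1$, then $\widehat\Theta_n/\Theta_{k/n}=O_{\mathbb P}(n^{-c})$ for some $c>0$.*

Comparing $\lambda_1$ at $z_1$ and at a maximiser of $\gamma_2$ gives
$$\alpha_1\le\frac{\overline\gamma_1-\min\gamma_1}{1-\min\gamma_1}<\frac12 .$$
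Hence $\alpha\ge1/2$ always gives consistency in Theorem 2.2. No smaller value does so for all models. Indeed, the first bound is approached when $X$ takes two values, with $\gamma_1(0)<\gamma_1(1)$ and $\gamma_2(1)/\gamma_2(0)$ slightly above $(1-\gamma_1(1))/(1-\gamma_1(0))$.

The limit laws require two more conditions.

**Assumption $(\mathcal U)$** *For each $m\in[0,2]$, $\lambda_m$ has a unique minimiser $z_m$, which lies in $\mathrm{Int}(S_X)$. Near $z_m$, $X$ has a positive continuous density and $\gamma_1,\gamma_2$ are continuously differentiable. Finally, $\nabla\gamma_1(z_m)\ne0$.*

**Assumption $(\mathcal M)$** *There are constants $C,y_0$ such that $\mathbb E[Y^{(1)}|Y^{(2)}=y,X=x]\le Cy^{\gamma_1(x)/\gamma_2(x)}$ for all $y\ge y_0$ and $x\in S_X$.*

Assumption $(\mathcal M)$ serves only to control the randomness of the threshold. It holds whenever the regression function is non-decreasing in $y$: that function is then at most $\mathbb E[Y^{(1)}|Y^{(2)}>y,X=x]$, and Lemma 5.1 applies.

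Let $u_n:=U_2(n/k)$, and let $b_n$ solve $n\,\mathbb P(Y^{(1)}>b_n,Y^{(2)}>u_n)=1$. For $q\in(0,2)$, let $Z_q$ be the totally skewed $q$-stable variable with
$$\mathbb E e^{isZ_q}=\exp\int_0^\infty\big(e^{ist}-1-is\chi_q(t)\big)\,qt^{-q-1}dt,$$
where $\chi_q(t)$ equals $0$, $t\mathbb 1_{\{t\le1\}}$ or $t$ according as $q<1$, $q=1$ or $q>1$. We write $\rightsquigarrow$ for weak convergence. The following is our main result.

**Theorem 2.3.** *Assume $(\mathcal D)$, $(\mathcal R)$, $(\mathcal U)$ and (2.2), and also $(\mathcal M)$ if $\alpha>\alpha_1$. The map $m\mapsto\alpha_m$ is continuous and strictly increasing on $[0,2]$, with $\alpha_0=0$. For $\alpha\le\alpha_2$, let $q$ be the solution of $\alpha_q=\alpha$; then $b_n=n^{\gamma_1(z_q)+o(1)}$. The limit laws are as follows.*

*(i) If $\alpha\ge\alpha_2$, then*
$$\frac{k}{\sigma_n}\big(\widehat\Theta_n-\Theta_{k/n}\big)\rightsquigarrow N(0,1).$$
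*Here $\sigma_n^2:=n\,\mathbb E[(Y^{(1)})^2\mathbb 1_{\{Y^{(2)}>u_n\}}]$ if $\alpha>\alpha_2$, and $\sigma_n^2:=n\,\mathbb E[(Y^{(1)})^2\mathbb 1_{\{Y^{(1)}\le b_n,Y^{(2)}>u_n\}}]$ if $\alpha=\alpha_2$.*

*(ii) If $\alpha<\alpha_2$, then*
$$\frac{k\widehat\Theta_n-c_n}{b_n}\rightsquigarrow Z_q,\qquad 
c_n:=\begin{cases}k\,\Theta_{k/n}, & \alpha_1<\alpha<\alpha_2,\\ n\,\mathbb E[Y^{(1)}\mathbb 1_{\{Y^{(1)}\le b_n,Y^{(2)}>u_n\}}], & \alpha=\alpha_1,\\ 0, & \alpha<\alpha_1.\end{cases}$$

Thus one fixed distribution, in which $Y^{(1)}$ has a finite variance, produces every stable index in $(0,2)$. The index can be read from the planar set $\{(\gamma_2(x),\gamma_1(x)):x\in S_X\}$. The inequality $\lambda_q\ge\Lambda(q)$ says that a line with intercept $1/q$ supports this set from above, and touches it at the abscissa $(1-\alpha)\overline\gamma_2$.

The next result describes how consistency is lost. Let $\Phi$ be the standard normal distribution function.

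**Proposition 2.1.** *Assume $(\mathcal D)$, $(\mathcal R)$, $(\mathcal U)$, and that $\lambda_1$ is twice continuously differentiable near $z_1$, with positive definite Hessian $H$ at $z_1$. If $\ln k=\alpha_1\ln n+(s+o(1))\sqrt{\ln n}$ with $s\in\mathbb R$, then*
$$\frac{\widehat\Theta_n}{\Theta_{k/n}}\xrightarrow{\ \mathbb P\ }\Phi\Big(\frac{s\,\overline\gamma_2}{\varsigma}\Big),\qquad \varsigma^2:=\frac{\nabla\gamma_2(z_1)^\top H^{-1}\nabla\gamma_2(z_1)}{\gamma_2(z_1)}>0 .$$

In particular, at $k=\lfloor n^{\alpha_1}\rfloor$ the estimator recovers half of the risk.

The covariate removes both the inconsistency and the extrapolation error, provided we extrapolate before pooling. We do this in the manner of Weissman (1978), cell by cell. Let $S_X$ be a box, and divide each side into $\lceil e^{\sqrt{\ln n}}\rceil$ equal parts. Take $t_n=n^\tau$ with $0<2\tau<\min\gamma_2$. For the resulting cells $B$ and $m=0,1$, put
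$$\widehat G_m(u,B):=\frac1n\sum_{i=1}^n(Y_i^{(1)})^m\mathbb 1_{\{Y_i^{(2)}>u,\,X_i\in B\}},\qquad \check G_m(\rho):=\sum_B\widehat G_m(t_n,B)^{2-\rho}\,\widehat G_m(t_n^2,B)^{\rho-1}.$$
Let $\widehat\rho$ solve $\check G_0(\widehat\rho)=p$, and set $\check\Theta_p:=\check G_1(\widehat\rho)/p$, or $0$ if this is not defined.

**Theorem 2.4.** *Assume $(\mathcal D)$ and $(\mathcal R)$, with $\gamma_1,\gamma_2$ Hölder continuous. Let $S_X$ be a box on which $X$ has a density bounded away from zero. If $p=n^{-\zeta+o(1)}$ for some $\zeta\in(0,\infty)$, then $\check\Theta_p/\Theta_p\to1$ in probability.*

## 3 Examples

**Model A.** This is Model 3 of Goegebeur et al. (2021). The covariate is uniform on $[2,10]$, the conditional copula is logistic with parameter $x$, and the conditional margins are Burr with
$$\gamma_1(x)=\tfrac12e^{-0.2x},\qquad\gamma_2(x)=\tfrac14\sin(0.3x).$$
Assumptions $(\mathcal D)$ and $(\mathcal R)$ hold. So does $(\mathcal M)$, because extreme value copulas are stochastically increasing (Garralda-Guillem 2000).

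To check $(\mathcal U)$, note that $\lambda_m'>0$ on $(5\pi/3,10]$. On $[2,5\pi/3)$, $\lambda_m'(x)$ has the sign of $m-Q(x)$, where
$$Q(x):=\frac{6e^{0.2x}}{3+2\tan(0.3x)} .$$
We have $Q'(x)<0$ when $\tan(0.3x)>2/3$, which is true on this whole interval. Since $Q$ decreases from $Q(2)>2$ to $0$, Assumption $(\mathcal U)$ holds with $z_m=Q^{-1}(m)$.

Numerically, $\alpha_1\approx0.013$ and $\alpha_2\approx0.24$. The stable index is $q=Q(\arcsin(1-\alpha)/0.3)$, which is about $1.96$, $1.78$ and $1.52$ for $\alpha=0.2$, $0.1$ and $0.05$. The three exponents in (2.1) are about $0.088$, $0.185$ and $0.335$. In this model the range of inconsistency is very narrow, but each of the usual extrapolation exponents is wrong by a factor of roughly two.

**Model B.** Let $0<c<r<1$ and $0<g\le1/4$. Take $X$ uniform on $[-r,r]$, a logistic copula with parameter $2$, and Pareto margins with
$$\gamma_1(x)=g(1+cx),\qquad\gamma_2(x)=\sqrt{1-x^2}.$$
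All four assumptions hold, with $z_m=mgc/(1-mg)$ and $\alpha_m=1-\sqrt{1-z_m^2}$. For small $g$, the variable $Y^{(1)}$ has as many moments as we please, and still every stable index occurs. For $g=1/4$ we get $\alpha_2=1-\sqrt{1-c^2}$, so the range of $\alpha$ with a normal limit can be arbitrarily short.

## 4 Closing remarks

A covariate that moves both tail indices matters even when the target is the unconditional MES. The following points are not settled here.

- Without $(\mathcal U)$, the minimiser $z_m$ may jump or reach the boundary of $S_X$. Theorems 2.1, 2.2 and 2.4 do not use $(\mathcal U)$, but we have not classified the limit laws in these cases.
- Theorem 2.4 gives consistency only. A rate would require second order conditions, and the choice of $\tau$ uses a lower bound for $\gamma_2$.
- Our results are asymptotic, and we have not studied how quickly the limits are approached.

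## 5 Appendix

Positive constants $c,C$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants. Put
$$G_m(u|x):=\mathbb E\big[(Y^{(1)})^m\mathbb 1_{\{Y^{(2)}>u\}}\big|X=x\big],\qquad G_m(u):=\int G_m(u|x)P_X(dx).$$
Assumptions $(\mathcal D)$ and $(\mathcal R)$ are in force throughout. The lemmas are proved in Section 5.5.

**Lemma 5.1.** *Uniformly in $x\in S_X$, $y>0$ and $u\ge1$,*
$$\mathbb P(Y^{(1)}>y,Y^{(2)}>u|X=x)\asymp y^{-1/\gamma_1(x)}\wedge u^{-1/\gamma_2(x)}. \tag{5.1}$$
*For $0\le m<1/\overline\gamma_1$ there is a positive continuous function $K_m$ such that $G_m(u|x)\sim K_m(x)u^{-\lambda_m(x)}$ as $u\to\infty$, uniformly in $x$. Consequently $G_m(u)=u^{-\Lambda(m)+o(1)}$.*

Assume (2.2), and put $a:=(1-\alpha)\overline\gamma_2$ and $\varphi(m):=1-a\Lambda(m)$. Since $G_0(u_n)=k/n$, Lemma 5.1 gives
$$u_n=n^{a+o(1)},\qquad nG_m(u_n)=n^{\varphi(m)+o(1)}. \tag{5.2}$$
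The function $\varphi$ is convex, with $\varphi(0)=\alpha$. Also, $\alpha-\alpha_m$ has the sign of $\gamma_2(z_m)-a$. Define
$$T_n(B):=\sum_{i=1}^nY_i^{(1)}\mathbb 1_{\{Y_i^{(2)}>u_n,\,X_i\in B\}},\qquad T_n:=T_n(S_X),\qquad D_n:=|k\widehat\Theta_n-T_n|,$$
and $M_n:=\mathbb ET_n=nG_1(u_n)=k\Theta_{k/n}$. Then $\mu_n(B):=\mathbb ET_n(B)/M_n$ is a probability measure on $S_X$.

**Lemma 5.2.** *We have $Y^{(2)}_{n-k,n}/u_n=1+O_{\mathbb P}(k^{-1/2})$, and $D_n^m=O_{\mathbb P}\big(k^{-1/4}nG_m(u_n)\big)$ for each $m\in(0,1]$. Under $(\mathcal M)$, $D_n=O_{\mathbb P}(k^{-1/2}M_n)$.*

**Lemma 5.3.** *Let $W_n(x):=nu_n^{-1/\gamma_2(x)}$ and $\ell_n:=u_n^{\Lambda(1)}G_1(u_n)$. Suppose that $\omega_n\to\infty$ and $\omega_n\ell_n^2\to\infty$, and that $\mu_n(W_n\ge\omega_n)$ and $\mu_n(W_n>1/\omega_n)$ have the same limit $\mu$. Then $\widehat\Theta_n/\Theta_{k/n}\to\mu$ in probability.*

The last lemma is the key step. It shows that the summands have a Pareto tail of index $q$ at the scale of the largest one.

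**Lemma 5.4.** *Assume $(\mathcal U)$ and $\alpha=\alpha_q$ with $q\in(0,2]$. Let $\beta:=\gamma_1(z_q)$ and $N_n(y):=n\,\mathbb P(Y^{(1)}>y,Y^{(2)}>u_n)$.*

*(a) If $y_n=n^{\beta+o(1)}$, then $N_n(ty_n)/N_n(y_n)\to t^{-q}$ for all $t>0$.*

*(b) We have $b_n=n^{\beta+o(1)}$. For each $\varepsilon\in(0,q)$ there is $C$ such that, for large $n$,*
$$N_n(tb_n)\le C\,t^{-q}\max(t^{\varepsilon},t^{-\varepsilon})\qquad\text{for all }t>0. \tag{5.3}$$

### 5.1 Proof of Theorem 2.1

Every neighbourhood of a point of $S_X$ has positive probability. Hence $(\mathcal D)$ gives $U_j(t)=t^{\overline\gamma_j+o(1)}$, and (5.1) gives the exponent $1/\eta$. The exponent $\kappa$ follows from Lemma 5.1 and $\Theta_{1/t}=tG_1(U_2(t))$.

Put $w_j(x):=\overline\gamma_j/\gamma_j(x)\ge1$, so that $\kappa=\max_x\{1-(1-\gamma_1)w_2\}$. We have
$$1-(1-\gamma_1)w_2\le\gamma_1\le\overline\gamma_1,$$
with equality throughout exactly where $w_1=w_2=1$. This settles the right side of (2.1). Next,
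$$w_1\vee w_2\ \ge\ \gamma_1w_1+(1-\gamma_1)w_2=\overline\gamma_1+\overline\gamma_2\lambda_1,$$
with equality exactly where $w_1=w_2$. Minimising over $x$ gives $1/\eta\ge\overline\gamma_1+1-\kappa$, together with the stated case of equality. ∎

### 5.2 Proofs of Theorem 2.2 and Proposition 2.1

*Theorem 2.2 (i).* Here $\gamma_2(z_1)>a$. So for some $\varepsilon>0$ and large $n$, $W_n\ge n^\varepsilon$ on a fixed neighbourhood $V$ of $z_1$. By Lemma 5.1 and the uniqueness of $z_1$, we have $\mu_n(V)\to1$ and $\ell_n=n^{o(1)}$. Apply Lemma 5.3 with $\omega_n=n^\varepsilon$.

*Theorem 2.2 (ii).* Now $\gamma_2\le a'<a$ on an open neighbourhood $V$ of $z_1$. The expected number of indices with $X_i\in V$ and $Y_i^{(2)}>u_n/2$ is at most $n^{1-a/a'+o(1)}\to0$. By Lemma 5.2, with probability tending to one,
$$k\widehat\Theta_n\le\sum_{i=1}^nY_i^{(1)}\mathbb 1_{\{Y_i^{(2)}>u_n/2,\ X_i\notin V\}}.$$
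The right side has expectation $O(n^{-c}M_n)$, because $\min_{S_X\setminus V}\lambda_1>\Lambda(1)$.

*Proposition 2.1.* Write $L=\ln n$, and note that $a=\gamma_2(z_1)$. For $m=0,1$, integrating over the ball of radius $1/\ln u$ around $z_m$ gives the lower bound in
$$c(\ln u)^{-d}\le u^{\Lambda(m)}G_m(u)\le C$$
for large $u$. Thus $\ell_n\ge cL^{-d}$, and
$$\ln u_n=\overline\gamma_2\ln(n/k)+O(\ln L)=aL-(s\overline\gamma_2+o(1))\sqrt L .$$
Let $X_n^*$ have law $\mu_n$. By Lemma 5.1 and Laplace's method, $\sqrt{aL}\,(X_n^*-z_1)\rightsquigarrow N(0,H^{-1})$. With $N$ standard normal, the delta method yields
$$\frac{\ln W_n(X_n^*)}{\sqrt L}=\frac{L\gamma_2(X_n^*)-\ln u_n}{\gamma_2(X_n^*)\sqrt L}\rightsquigarrow\frac{\varsigma N+s\overline\gamma_2}{a}.$$
Here $\varsigma>0$, since $\nabla\lambda_1(z_1)=0$ and $\nabla\gamma_1(z_1)\ne0$ force $\nabla\gamma_2(z_1)\ne0$. Apply Lemma 5.3 with $\omega_n=\exp(L^{1/4})$. ∎

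### 5.3 Proof of Theorem 2.3

*The map $m\mapsto\alpha_m$.* Compactness and uniqueness make $z_m$ continuous in $m$, and clearly $\alpha_0=0$. Write $\lambda_m=\lambda_0-mv$ with $v:=\gamma_1/\gamma_2$, and let $m<m'$. At a common stationary point of $\lambda_m$ and $\lambda_{m'}$ we would have $\nabla\lambda_0=\nabla v=0$, hence $\nabla\gamma_1=0$. So $z_m\ne z_{m'}$, and uniqueness of the minimisers gives
$$m\,[v(z_{m'})-v(z_m)]<\lambda_0(z_{m'})-\lambda_0(z_m)<m'\,[v(z_{m'})-v(z_m)].$$
The bracket is therefore positive, and so is the middle term. This means that $\alpha_m<\alpha_{m'}$.

*Reduction to $T_n$.* If $\alpha=\alpha_q$, then $a=\gamma_2(z_q)$ and $\varphi(q)=q\gamma_1(z_q)$. So Lemma 5.4 gives $b_n=n^{\varphi(q)/q+o(1)}$. We bound $D_n$ by Lemma 5.2 and (5.2), in three cases.

- If $q\le1$, then $D_n^q=O_{\mathbb P}(n^{\varphi(q)-\alpha/4+o(1)})$, so $D_n=o_{\mathbb P}(b_n)$.
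- If $1<q<2$, then $D_n=O_{\mathbb P}(n^{\varphi(1)-\alpha/2+o(1)})$. Convexity gives $\varphi(1)\le(1-1/q)\alpha+\varphi(q)/q$, and $1-1/q<1/2$. Again $D_n=o_{\mathbb P}(b_n)$.
- If $\alpha\ge\alpha_2$, the bound of the previous case still holds. As $2\lambda_1=\lambda_0+\lambda_2$ and $z_1\ne z_0$, we have $2\varphi(1)<\alpha+\varphi(2)$. So $D_n=O_{\mathbb P}(n^{\varphi(2)/2-c})$. This is $o_{\mathbb P}(\sigma_n)$, by (5.2) if $\alpha>\alpha_2$, and because $\sigma_n/b_n\to\infty$ (see below) if $\alpha=\alpha_2$.

It remains to prove the limit laws with $T_n$ in place of $k\widehat\Theta_n$.

*Case $\alpha>\alpha_2$.* The Cauchy–Schwarz inequality gives $G_1(u_n)^2\le(k/n)G_2(u_n)$, so $\mathrm{Var}(T_n)\sim\sigma_n^2$. Take $m\in(2,1/\overline\gamma_1)$ and a minimiser $z$ of $\lambda_m$. If $m$ is close to $2$, then $z$ is close to $z_2$, so $\gamma_2(z)>a$. Hence
$$\frac{\varphi(m)}m=\frac1m\Big(1-\frac a{\gamma_2(z)}\Big)+\frac{a\gamma_1(z)}{\gamma_2(z)}<\frac{1-a\lambda_2(z)}2\le\frac{\varphi(2)}2 .$$
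By (5.2), $nG_m(u_n)/\sigma_n^m\to0$, and Lyapunov's theorem applies.

In the remaining cases $\alpha=\alpha_q$. Let $\xi_n:=Y^{(1)}\mathbb 1_{\{Y^{(2)}>u_n\}}/b_n$, and let $\nu_n$ be the restriction of $n\,\mathbb P(\xi_n\in\cdot)$ to $(0,\infty)$. By Lemma 5.4, $\nu_n(t,\infty)=N_n(tb_n)\to t^{-q}$ for all $t>0$.

*Case $q=2$.* We have $\sigma_n^2/b_n^2=\int_{(0,1]}t^2\nu_n(dt)\to\infty$, since $\int_0^1t^2\cdot2t^{-3}dt=\infty$. By (5.3), $\int_{(1,\infty)}t\,\nu_n(dt)=O(1)$. So the summands of $T_n$ above $b_n$ have total expectation $O(b_n)=o(\sigma_n)$ and can be discarded. The truncated summands are bounded by $b_n=o(\sigma_n)$. By the Cauchy–Schwarz inequality, their sum has variance $\sigma_n^2(1+O(k/n))$. Lindeberg's theorem gives the result.

*Case $q<2$.* Fix $s\in\mathbb R$ and let $\psi(t):=e^{ist}-1-is\chi_q(t)$. This function is continuous except possibly at $1$. For small $\varepsilon>0$ it satisfies $|\psi(t)|\le C\min(t^{q+2\varepsilon},t^{q-2\varepsilon})$. Summing (5.3) over dyadic intervals shows that the $\nu_n$-integral of $|\psi|$ outside $[\delta,1/\delta]$ is $O(\delta^\varepsilon)$, uniformly for large $n$. Therefore
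$$\int\psi\,d\nu_n\to\int_0^\infty\psi(t)\,qt^{-q-1}dt .$$
In the same way $\int(t^2\wedge1)\,\nu_n(dt)=O(1)$, and so
$$n|\mathbb Ee^{is\xi_n}-1|^2\le\mathbb P(\xi_n>0)\int|e^{ist}-1|^2\nu_n(dt)=O(k/n).$$
Since $c_n/b_n=\int\chi_q\,d\nu_n$, we conclude that
$$\mathbb Ee^{is(T_n-c_n)/b_n}=\exp\Big(\int\psi\,d\nu_n+O(k/n)\Big)\to\mathbb Ee^{isZ_q}. \qquad ∎$$

### 5.4 Proof of Theorem 2.4

Let $x_B$ be the centre of the cell $B$, and $G_m(u,B):=\int_BG_m(u|x)P_X(dx)$. By Hölder continuity, $\lambda_m$ oscillates by $o(1/\ln n)$ on a cell. For $m=0,1,2$, Lemma 5.1 then gives
$$G_m(t_n^\rho,B)=P_X(B)\,K_m(x_B)\,t_n^{-\rho\lambda_m(x_B)}(1+o(1)), \tag{5.4}$$
uniformly in $B$ and in $\rho$ in compact subsets of $(0,\infty)$.

Let $m\in\{0,1\}$ and $u\in\{t_n,t_n^2\}$. Using $2\lambda_m-\lambda_{2m}=1/\gamma_2$, $P_X(B)\ge n^{-o(1)}$ and $2\tau<\min\gamma_2$, we obtain
$$\frac{\mathrm{Var}\,\widehat G_m(u,B)}{G_m(u,B)^2}\le\frac{G_{2m}(u,B)}{nG_m(u,B)^2}\le\frac{Cu^{1/\gamma_2(x_B)}}{nP_X(B)}=O(n^{-c}).$$
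There are $n^{o(1)}$ cells. By Chebyshev's inequality and a union bound, $\widehat G_m(u,B)/G_m(u,B)\to1$ in probability, uniformly in $B$. The main term in (5.4) is log-linear in $\rho$. Summing over the cells thus gives
$$\check G_m(\rho)/G_m(t_n^\rho)\xrightarrow{\ \mathbb P\ }1,\qquad\text{uniformly on compact subsets of }(0,\infty). \tag{5.5}$$
Lemma 5.1 also shows that, for fixed $s>1$ and $u\to\infty$,
$$s^{-\max\lambda_m}+o(1)\le G_m(su)/G_m(u)\le s^{-\Lambda(m)}+o(1). \tag{5.6}$$

Take $u=U_2(1/p)$, so that $\ln u/\ln t_n\to\zeta\overline\gamma_2/\tau$. With probability tending to one, $\check G_0$ is continuous and strictly decreasing. So (5.5) and (5.6) with $m=0$ give $t_n^{\widehat\rho}/u\to1$ in probability. With $m=1$ they then give $\check G_1(\widehat\rho)/G_1(u)\to1$ in probability. ∎

### 5.5 Proofs of the auxiliary results

The function $R$ is homogeneous of order one in $(y_1,y_2)$. It is non-decreasing and 1-Lipschitz in each of these arguments, hence jointly continuous in $(y_1,y_2,x)$. It is positive, as $R(y_1,y_2|x)\ge(y_1\wedge y_2)R(1,1|x)$. We also use the identity
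$$\mathbb P(Y^{(1)}>y,Y^{(2)}>u|X=x)=R_1(v_1,v_2|x)=v_2R_{1/v_2}(v_1/v_2,1|x), \tag{5.7}$$
where $v_1=\overline F_1(y|x)$ and $v_2=\overline F_2(u|x)$.

**Proof of Lemma 5.1**

By $(\mathcal R)$ and compactness, $R_1(v,v|x)\ge cv$ for all $x$ and all small $v$. By monotonicity this extends to $v\le1$, with a smaller $c$. Hence $R_1(v_1,v_2|x)\asymp v_1\wedge v_2$ on $(0,1]^2$. By $(\mathcal D)$, $\overline F_j(y|x)\sim A_j(x)y^{-1/\gamma_j(x)}$ uniformly in $x$, and so $\overline F_j(y|x)\asymp1\wedge y^{-1/\gamma_j(x)}$ for $y>0$. This proves (5.1) and the case $m=0$.

For $m>0$, a change of variable gives
$$u^{\lambda_m(x)}G_m(u|x)=\int_0^\infty ms^{m-1}\Big\{u^{1/\gamma_2(x)}\,\mathbb P\big(Y^{(1)}>su^{\gamma_1(x)/\gamma_2(x)},Y^{(2)}>u\,\big|X=x\big)\Big\}ds .$$
For each $s$, the term in braces converges to $R(A_1(x)s^{-1/\gamma_1(x)},A_2(x)|x)$, uniformly in $x$. By (5.1) it is at most $C(1\wedge s^{-1/\overline\gamma_1})$. Dominated convergence gives a uniform limit $K_m(x)$, which is positive and continuous. The last claim follows on integrating over $x$, because each neighbourhood of a minimiser of $\lambda_m$ has positive probability. ∎

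**Proof of Lemma 5.2**

Fix $\Delta>0$. Put $\varepsilon_n:=\Delta/\sqrt k$ and $I_n:=(u_n(1-\varepsilon_n),u_n(1+\varepsilon_n)]$. By $(\mathcal D)$, for large $n$, the conditional probability that $Y^{(2)}$ falls in either half of $I_n$ is $\asymp\varepsilon_nu_n^{-1/\gamma_2(x)}$, with constants free of $\Delta$.

The numbers of exceedances of the two endpoints of $I_n$ are therefore binomial, with means on opposite sides of $k$ at distance at least $c\Delta\sqrt k$, and with variances at most $2k$. Chebyshev's inequality gives $\limsup_n\mathbb P(Y^{(2)}_{n-k,n}\notin I_n)\le C/\Delta^2$, which is the first claim.

If $Y^{(2)}_{n-k,n}\in I_n$ and $m\le1$, then $D_n^m\le\sum_i(Y_i^{(1)})^m\mathbb 1_{\{Y_i^{(2)}\in I_n\}}$. Given $X_i=x$, each term has expectation at most
$$C\int_0^\infty my^{m-1}\big(y^{-1/\gamma_1(x)}\wedge\varepsilon_nu_n^{-1/\gamma_2(x)}\big)dy\le C\varepsilon_n^{1-m\gamma_1(x)}u_n^{-\lambda_m(x)}\le C\varepsilon_n^{1/2}G_m(u_n|x).$$
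Under $(\mathcal M)$ and for $m=1$, it is at most $C\varepsilon_nu_n^{-\lambda_1(x)}\le C\varepsilon_nG_1(u_n|x)$. Markov's inequality completes the proof. ∎

**Proof of Lemma 5.3**

By Lemma 5.2, it suffices to prove that $T_n/M_n\to\mu$ in probability. Split $S_X$ into $B^+:=\{W_n\ge\omega_n\}$, $B^-:=\{W_n\le1/\omega_n\}$ and the remainder $B^0$. We have $\mathbb P(T_n(B^-)\ne0)\le C/\omega_n\to0$ and $\mathbb ET_n(B^0)/M_n=\mu_n(B^0)\to0$.

Finally, $\mathbb ET_n(B^+)/M_n\to\mu$. Since $\lambda_2=2\lambda_1-\lambda_0$,
$$\mathrm{Var}\,T_n(B^+)\le C\int_{B^+}\frac{\big(nu_n^{-\lambda_1(x)}\big)^2}{W_n(x)}P_X(dx)\le\frac{CM_n^2}{\omega_n\ell_n^2}=o(M_n^2). \qquad ∎$$

**Proof of Lemma 5.4**

Write $z=z_q$ and $L=\ln n$, and recall that $\gamma_2(z)=a$. The idea for (a) is to translate the covariate by $O(1/L)$, in such a way that both marginal tail probabilities change by the same factor. Put
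$$r_1(x):=\frac{\ln y_n}{\gamma_1(x)},\qquad r_2(x):=\frac{\ln u_n}{\gamma_2(x)},\qquad h_n(x,t):=\mathbb P(Y^{(1)}>ty_n,Y^{(2)}>u_n|X=x).$$
Let $\pi_n$ be the probability measure proportional to $h_n(x,1)P_X(dx)$. By (5.1), $h_n(x,1)\asymp e^{-(r_1\vee r_2)(x)}$.

*Step 1: $\pi_n$ concentrates at $z$.* The functions $(r_1\vee r_2)/L$ converge uniformly to $g:=(\beta/\gamma_1)\vee(a/\gamma_2)$, and $g(z)=1$. A maximum is at least a weighted average. With the weights $q\gamma_1(x)$ and $1-q\gamma_1(x)$, we get for $x\ne z$
$$g(x)\ge q\beta+a\lambda_q(x)>q\beta+a\lambda_q(z)=1 .$$
Hence $\pi_n(V)\to1$ for every neighbourhood $V$ of $z$. We can therefore choose balls $V_n$ centred at $z$, with radii tending to zero, such that $\pi_n(V_n)\to1$.

*Step 2: the effect of a translation.* Choose $w\in\mathbb R^d$ with $\nabla\gamma_1(z)\cdot w=1$. From $\nabla\lambda_q(z)=0$ we get $\nabla\gamma_2(z)\cdot w=-qa/(1-q\beta)$. By the mean value theorem, for fixed $s\in\mathbb R$ and uniformly in $x\in V_n$,
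$$r_1(x+sw/L)-r_1(x)\to-\frac s\beta,\qquad r_2(x+sw/L)-r_2(x)\to\frac{qs}{1-q\beta}. \tag{5.8}$$
This translation preserves Lebesgue measure. On $V_n$ it changes the density of $X$, and the functions $A_j$, by factors $1+o(1)$.

*Step 3: $r_1-r_2$ is tight under $\pi_n$.* Fix $s>0$ and $\Delta>s/\beta+qs/(1-q\beta)$. Let $E:=\{x\in V_n:r_1(x)-r_2(x)>\Delta\}$. By (5.8), for large $n$, $r_1$ still exceeds $r_2$ on $E+sw/L$. So for $x\in E$,
$$h_n(x+sw/L,1)\ge ce^{s/\beta}h_n(x,1),$$
with $c$ free of $s$. Since $\pi_n(E+sw/L)\le1$, this gives $\pi_n(E)\le Ce^{-s/\beta}$.

Translating by $-sw/L$ shows in the same way that $\{x\in V_n:r_2(x)-r_1(x)>\Delta\}$ has mass at most $Ce^{-qs/(1-q\beta)}$. With $E_{n,\Delta}:=\{x\in V_n:|r_1(x)-r_2(x)|\le\Delta\}$, we have proved that
$$\lim_{\Delta\to\infty}\liminf_{n\to\infty}\pi_n(E_{n,\Delta})=1. \tag{5.9}$$

*Step 4: proof of (a).* Take $s=(1-q\beta)\ln t$ and $x':=x+sw/L$. By $(\mathcal D)$ and (5.8), uniformly on $V_n$,
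$$\frac{\overline F_1(ty_n|x')}{\overline F_1(y_n|x)}\to t^{-1/\beta}e^{s/\beta}=t^{-q},\qquad\frac{\overline F_2(u_n|x')}{\overline F_2(u_n|x)}\to e^{-qs/(1-q\beta)}=t^{-q}.$$
On $E_{n,\Delta}$ these four probabilities tend to zero uniformly, and their ratios stay in a compact subset of $(0,\infty)$. By (5.7), $(\mathcal R)$ and the continuity and positivity of $R$, uniformly on $E_{n,\Delta}$,
$$h_n(x,1)\sim R\big(\overline F_1(y_n|x),\overline F_2(u_n|x)\big|z\big),\qquad h_n(x',t)\sim R\big(\overline F_1(ty_n|x'),\overline F_2(u_n|x')\big|z\big).$$
Monotonicity and homogeneity of $R$ now give $h_n(x',t)\sim t^{-q}h_n(x,1)$ there. Integrating over $E_{n,\Delta}$ and using (5.9), we obtain
$$\liminf_{n\to\infty}N_n(ty_n)/N_n(y_n)\ge t^{-q}.$$
The same inequality with $(ty_n,1/t)$ in place of $(y_n,t)$ is the matching upper bound.

*Step 5: proof of (b).* Markov's inequality and (5.2) give
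$$N_n(y)\le nG_q(u_n)\,y^{-q}=n^{q\beta+o(1)}y^{-q}\qquad\text{for all }y>0. \tag{5.10}$$
Let $\varepsilon'\in(0,\beta)$. By (5.10), $N_n(n^{\beta+\varepsilon'})\to0$. For small $s>0$, the point $z-sw$ has $\gamma_1>\beta-\varepsilon'$ and $\gamma_2>a$. Integrating (5.1) over a small neighbourhood of that point gives $N_n(n^{\beta-\varepsilon'})\to\infty$. Thus $b_n=n^{\beta+o(1)}$.

Next, there is $\delta>0$ such that, for all large $n$,
$$2^{-q-\varepsilon}\le N_n(2y)/N_n(y)\le2^{-q+\varepsilon}\qquad\text{whenever }n^{\beta-2\delta}\le y\le n^{\beta+2\delta}.$$
Otherwise we could construct a sequence $y_n=n^{\beta+o(1)}$ that contradicts (a) along a subsequence. Iterating from $N_n(b_n)=1$ and using the monotonicity of $N_n$ gives (5.3) for $n^{-\delta}\le t\le n^\delta$.

For the other values of $t$, we have $\max(t^\varepsilon,t^{-\varepsilon})\ge n^{\varepsilon\delta}$, while (5.10) gives $N_n(tb_n)\le n^{o(1)}t^{-q}$. So (5.3) holds for these values too. ∎
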